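\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,geometry,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\otilde}{\widetilde{O}}
\DeclareMathOperator{\spn}{sp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of $\sqrt{T}$ Regret for Model-free Reinforcement Learning in Average-reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Xie (2023) proved that a weakly communicating average-reward Markov Decision Process (MDP) with $S$ states and $A$ actions can be learned online with $O(SA)$ memory and regret $\otilde(S^5A^2\spn(h^*)\sqrt{T})$ over $T$ steps, where $\spn(h^*)$ is the span of the optimal bias. We give a short, self-contained proof of this result by means of a simpler algorithm. The proof also improves the bound to $\otilde(\spn(h^*)S\sqrt{AT}+SA)$. It rests on two observations: 1) if the advantage term in variance-reduced Q-learning is estimated by a geometric mean, the analysis telescopes and no variance needs to be bounded; 2) the positive part of the Bellman residual never increases, so a plain copy of the current value function is a good reference.
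\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm for a tabular MDP is called \emph{model-free} if it stores $O(SA)$ numbers, rather than the $S^2A$ entries of an empirical transition kernel. In episodic problems, Q-learning with exploration bonuses attains $\sqrt{T}$ regret within this budget, and the proof is short \citep{jin2018}. The \emph{average-reward} problem is harder, because the agent is never reset and the Bellman operator need not contract. Running the same method on a discounted approximation gives a regret bound of order $T^{2/3}$ \citep{wei2020}.

\citet{zhangxie2023} obtained the optimal rate in $T$. Their main theorem (their Theorem~1) provides an efficient algorithm which, given $\spn(h^*)$, $T$ and $\delta$, uses $O(SA)$ space and in every weakly communicating MDP has regret
\begin{equation}\label{eq:zx}
O\Big(S^5A^2\spn(h^*)\sqrt{T}\,\ln\frac{S^4A^2T^2}{\delta}\Big)
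\end{equation}
with probability at least $1-\delta$. Their algorithm, \texttt{UCB-AVG}, runs variance-reduced Q-learning on a discounted MDP. To build its reference function, it estimates value differences between pairs of states, stores the estimates on an evolving spanning tree, and projects onto the resulting confidence region. An induction over epochs then ties the accuracy of the estimates to the regret. We know of no later improvement or simplification of this result. In this paper we show that none of this machinery is needed.

\paragraph{Contributions.} We prove the guarantee of Zhang and Xie with the same assumptions, inputs and space, and within their running time. The algorithm is part of what we simplify: we replace \texttt{UCB-AVG} rather than reanalyze it.
\begin{itemize}
\item Our proof, given in full in Appendices~\ref{app:tech} and~\ref{app:proof}, uses no discounting, value-difference estimators, graphs, confidence regions or variance bounds. Its only probabilistic tools are Markov's inequality and Hoeffding's lemma.
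\item The factor $S^5A^2$ in \eqref{eq:zx} becomes $S\sqrt{A}$, with explicit constants and a single logarithm (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Additional Related Work}

\paragraph{Regret of model-based algorithms.} \citet{jaksch2010} proved $\sqrt{T}$ upper and lower bounds in terms of the diameter $D$. \citet{fruit2018} and \citet{hong2024} obtained bounds in terms of $\spn(h^*)$ with efficient algorithms that truncate the value function. The minimax rate is attained by \citet{zhangji2019}, \citet{boone2024} and \citet{zamir2026}. All of these methods store a transition model. Table~\ref{tab:regret} compares representative bounds.

\paragraph{Regret of model-free algorithms.} The other model-free $\sqrt{T}$ bounds that we know of need more than weak communication. Their assumptions include ergodicity \citep{wei2020}, a state that all policies reach quickly \citep{agrawal2024}, a data coverage condition \citep{powell2026}, or access to a concentrating estimate of the optimal gain \citep{jafarnia2020}. The last of these works also runs undiscounted Q-learning with a guess of the gain. We find a suitable guess without any further assumption.

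\paragraph{Sample complexity with a simulator.} \citet{zhangxie2023} also study the simulator setting, which we do not consider. For later model-free results there, see \citet{lee2025}, \citet{zurek2026} and \citet{chen2026}.

\begin{table}[t]
\caption{Leading terms of regret bounds for average-reward MDPs, up to logarithmic factors.}\label{tab:regret}
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline
 & \textbf{Algorithm} & \textbf{Regret}\\ \hline
 & UCRL2 \citep{jaksch2010} & $DS\sqrt{AT}$\\
Model-based & SCAL \citep{fruit2018} & $\spn(h^*)S\sqrt{AT}$\\
 & FOCUS \citep{zamir2026} & $\sqrt{\spn(h^*)SAT}$\\ \hline
 & Optimistic Q-learning \citep{wei2020} & $\spn(h^*)(SA)^{1/3}T^{2/3}$\\
Model-free & UCB-AVG \citep{zhangxie2023} & $\spn(h^*)S^5A^2\sqrt{T}$\\
 & \textbf{TARGET (this work)} & $\spn(h^*)S\sqrt{AT}$\\ \hline
\end{tabular}
\end{center}
\end{table}

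\section{Preliminaries}

Let $(\mS,\mA,P,r)$ be an MDP with $S$ states, $A$ actions and reward function $r:\mS\times\mA\to[0,1]$. The agent knows neither $P$ nor $r$. At step $t$ it sees $s_t$ and chooses $a_t$. Writing $z_t=(s_t,a_t)$, it then earns $r(z_t)$ and moves to $s_{t+1}\sim P(\cdot\mid z_t)$.

We assume that the MDP is weakly communicating. The optimal gain $\rho^*\in[0,1]$ is then the same from every state, and some stationary policy attains it \citep[Chapters 8 and 9]{puterman1994}. Let $h^*$ be the bias of such a policy. Its evaluation equation implies
\begin{equation}\label{eq:bellman}
\rho^*+h^*(s)\le\max_a\{r(s,a)+P_{s,a}h^*\}\qquad\text{for all }s\in\mS,
\end{equation}
and this is the only property of the MDP that we use. The agent is given a number $H>0$ with $H\ge\spn(h^*):=\max h^*-\min h^*$. (Zhang and Xie assume that $\spn(h^*)$ itself is known.) After adding a constant to $h^*$, we have $0\le h^*\le H$. The regret is
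\[
\mathrm{R}(T):=\sum_{t=1}^T\big(\rho^*-r(z_t)\big).
\]

\paragraph{Notation.} The letter $z$ denotes a state-action pair, and $P_zf:=\sum_{s'}P(s'\mid z)f(s')$. We write $x^+=\max\{x,0\}$, and $\I[\cdot]$ is an indicator. Operations and inequalities on functions are pointwise. For a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:params}
\iota:=\ln\frac{5SAT^3}{\delta},\qquad L_n:=HS\sqrt{An}\,\iota,\qquad B_n:=21L_n+3SA.
\end{equation}
Note that $\iota\ge1+\log_2T$.

\section{Overview of Techniques}

The argument has three ingredients.

\paragraph{Reduction to a Known Target.} Suppose we are given a target $\rho\le\rho^*$ and only want to keep the \emph{deficit} $\sum_t(\rho-r(z_t))$ below $B_n$ for $n$ steps. Objectives of this kind are known as satisficing \citep{haji2023}. The task needs no discount factor. The operator
\[
(\mT V)(s):=\max_a\{r(s,a)-\rho+P_{s,a}V\}
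\]
is monotone, and $\mT h^*\ge h^*$ by \eqref{eq:bellman}. Hence a value function that starts at $H$ and is lowered by optimistic updates stays between $h^*$ and $H$.

Conversely, a deficit above $B_n$ shows that $\rho>\rho^*$. We therefore keep an upper bound on $\rho^*$, aim slightly below it, and lower it after each failure. The decrement is chosen so that the improved bound on the past regret pays for the failed attempt.

\paragraph{A Geometric Mean for the Advantage.} Like Zhang and Xie, we use the reference-advantage decomposition \citep{sidford2018,zhang2020}. We write $V=W-F$, where the reference $W$ is frozen during an epoch and the advantage $F$ takes values in $[H,2H]$. An ordinary sample mean estimates $P_zW$. Since $F$ keeps changing, $P_zF$ must be estimated from roughly the last $1/\eta$ samples, where $\eta$ is of order $n^{-1/2}$.

An arithmetic mean of these samples has error of order $H\sqrt{\eta}$, which is too large. This is why Zhang and Xie need to control the variance of the advantage. A \emph{geometric} mean, however, exceeds $P_zF$ by at most $O(H\eta\iota)$, by Markov's inequality applied to a product. It may fall well below $P_zF$, but we never have to bound that error at a single step, because the logarithms telescope along the trajectory. The product argument is familiar from robust mean estimation \citep{catoni2012}, and \citet{vanseijen2019} average values on a logarithmic scale for a different purpose.

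\paragraph{A Reference Function at No Cost.} The telescoping argument loses the positive part of the Bellman residual of the reference, $(\mT W-W)^+$. With a simulator, monotone optimistic updates keep the discounted version of this quantity at zero, and both \citet[Section~3.2]{zhangxie2023} and \citet{chen2026} use that fact to bound variances. In our setting $(\mT V-V)^+$ need not vanish, but it \emph{never increases}. We refresh $W$ from $V$ whenever the visit count of some state doubles, in the manner of \citet{jaksch2010}. Along the trajectory, the total residual of $W$ is then at most $S$ plus twice that of $V$. The latter appears in our bound with the opposite sign and coefficient $2$, so the two cancel.

\section{Main Results for the Online Setting}

\subsection{Algorithm}

Algorithm~\ref{alg:main} divides time into \emph{trials} and maintains an upper bound $u$ on $\rho^*$. Each trial starts at the current state of the MDP and runs a fresh copy of Algorithm~\ref{alg:gm}.

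\begin{algorithm}[ht]
\caption{\texttt{TARGET}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S,A,H,T,\delta$.
\STATE \textbf{Initialization:} $u\leftarrow1$; play one arbitrary action.
\WHILE{fewer than $T$ steps have been played}
\STATE $n\leftarrow$ the number of steps played so far; $\rho\leftarrow u-(B_n+1)/n$.
\STATE Run \texttt{UCB-GM}$(\rho,n)$. Stop it early if the sum of $\rho-r(z_t)$ over this trial exceeds $B_n$ (the trial then \emph{fails}), or if $T$ steps have been played in total.
\STATE If the trial failed, $u\leftarrow\rho$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Q-learning with a geometric mean (\texttt{UCB-GM}).} A trial is divided into \emph{epochs}. For each pair $z$, Algorithm~\ref{alg:gm} stores the number $k(z)$ of visits in the current epoch, the mean $\mu(z)$ of $W$ at the next states observed on those visits, and a weighted geometric mean $G(z)$ of $W-V$ at the same states. It also stores $\hat r(z)$, which equals $1$ until $r(z)$ has been seen in the trial. These define
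\begin{equation}\label{eq:Q}
Q(z):=\hat r(z)-\rho+\mu(z)-G(z)+b(z),\qquad b(z):=H\sqrt{\frac{\iota}{k(z)+1}}+2H\eta\iota .
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{UCB-GM}$(\rho,n)$}\label{alg:gm}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\eta\leftarrow\min\{1,S\sqrt{A/n}\}$; $V(s)\leftarrow H$, $N(s)\leftarrow0$, $\hat r(z)\leftarrow1$ for all $s,z$.
\FOR{$t=1,\dots,n$}
\STATE Observe $s_t$; $N(s_t)\leftarrow N(s_t)+1$.
\IF{$N(s_t)\in\{1,2,4,8,\dots\}$}
\STATE Start a new epoch: $W\leftarrow V+H$; $k(z)\leftarrow0$, $\mu(z)\leftarrow H$, $G(z)\leftarrow H$ for all $z$.
\ENDIF
\STATE $a_t\leftarrow$ the first maximizer of $Q(s_t,\cdot)$ in \eqref{eq:Q}; $z_t\leftarrow(s_t,a_t)$.\label{line:act}
\STATE $V(s_t)\leftarrow\min\{V(s_t),Q(z_t)^+\}$.\label{line:V}
\STATE Play $a_t$ and observe $r(z_t)$, $s_{t+1}$; $\hat r(z_t)\leftarrow r(z_t)$; $k(z_t)\leftarrow k(z_t)+1$.
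\STATE $\mu(z_t)\leftarrow\mu(z_t)+\big(W(s_{t+1})-\mu(z_t)\big)/k(z_t)$.
\STATE $G(z_t)\leftarrow G(z_t)^{1-\eta}\big(W(s_{t+1})-V(s_{t+1})\big)^{\eta}$.\label{line:G}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:main}
Consider a weakly communicating MDP, and let $H>0$ satisfy $H\ge\spn(h^*)$. For every $T\ge1$ and $\delta\in(0,1)$, Algorithm~\ref{alg:main} uses $O(SA)$ space, and with probability at least $1-\delta$,
\[
\mathrm{R}(T)\le\big(144\,HS\sqrt{AT}+8SA\big)\ln\frac{5SAT^3}{\delta}.
\]
\end{theorem}

The regret bound is proved in Appendix~\ref{app:proof}. We first compare the theorem with that of Zhang and Xie.

\paragraph{Regret.} For $T\ge2$ we have $\iota\le3\ln(S^4A^2T^2/\delta)$. With $H=\spn(h^*)$, Theorem~\ref{thm:main} therefore gives \eqref{eq:zx} whenever $\spn(h^*)\ge1/(S^4A\sqrt{T})$, and in particular under the customary convention $\spn(h^*)\ge1$. Some such convention, or an additive term, is implicit in \eqref{eq:zx}. Indeed, a one-state MDP whose two actions pay $0$ and $1$ in an unknown order has $\spn(h^*)=0$, yet for one of the two orders any given algorithm has regret at least $1$ with probability at least $1/2$. For smaller spans, the choice $H=T^{-1/2}$ gives regret $O(SA\iota)$.

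\paragraph{Memory.} The algorithm stores three arrays of length $S$ (namely $V,W,N$), four arrays of length $SA$ (namely $\hat r,k,\mu,G$), and a constant number of scalars.

\paragraph{Computation.} A step takes $O(A)$ scalar operations, plus $O(SA)$ if it starts an epoch. The total is $O(SAT)$, compared with $\otilde(SAT+S^2T+S^4A)$ for \texttt{UCB-AVG}.

\section{Conclusions}

Model-free $\sqrt{T}$ regret in weakly communicating MDPs follows from a geometric mean, a monotone residual and a search over targets. For $\spn(h^*)\ge1$, the resulting bound exceeds the minimax rate by a factor of $\otilde(\sqrt{S\spn(h^*)})$. The factor $\sqrt{S}$ arises because the estimates are discarded in each of $\otilde(S)$ epochs. We leave open whether the minimax rate can be attained with $O(SA)$ memory.

\appendix

\section{Technical Lemma}\label{app:tech}

We need two standard martingale bounds. Let $\mF_t$ be the $\sigma$-field generated by $z_1,\dots,z_t$.

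\begin{lemma}\label{lem:conc}
For $t=1,\dots,n$, let $f_t:\mS\to[H,2H]$ and $I_t\in\{0,1\}$ be $\mF_t$-measurable.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\iota}$, we have $\sum_tI_t\ln\big(f_t(s_{t+1})/P_{z_t}f_t\big)\le\iota$.
\item[(ii)] Suppose that $\sum_tI_t\le k$ always holds, where $k\ge1$ is a constant. With probability at least $1-2e^{-\iota}$, we have $\big|\sum_tI_t\big(f_t(s_{t+1})-P_{z_t}f_t\big)\big|\le H\sqrt{k\iota/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that each $X_t$ is $\mF_{t+1}$-measurable and $\E[e^{X_t}\mid\mF_t]\le1$. Then $\E\exp(\sum_tX_t)\le1$, so by Markov's inequality $\sum_tX_t>\iota$ has probability at most $e^{-\iota}$. The summands in (i) satisfy this condition with equality. For (ii), take
\[
X_t=I_t\big(\lambda(f_t(s_{t+1})-P_{z_t}f_t)-\lambda^2H^2/8\big),\qquad\lambda=\pm\sqrt{8\iota/k}\,/H .
\]
The condition then holds by Hoeffding's lemma \citep{hoeffding1963}: a centered random variable $Y$ with values in an interval of length $H$ satisfies $\E e^{\lambda Y}\le e^{\lambda^2H^2/8}$.
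\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The proof has two parts. Section~\ref{app:trial} shows that a trial with target $\rho\le\rho^*$ is unlikely to fail. Section~\ref{app:outer} deduces the regret bound.

\subsection{Analysis of \texttt{UCB-GM} (Algorithm~\ref{alg:gm})}\label{app:trial}

\begin{lemma}\label{lem:trial}
Let $\rho\le\rho^*$ and $1\le n\le T$. Run Algorithm~\ref{alg:gm} for all $n$ steps from any initial state. With probability at least $1-\delta/T$,
\[
\sum_{t=1}^m\big(\rho-r(z_t)\big)\le B_n\qquad\text{for all }m\le n.
\]
\end{lemma}

\paragraph{Additional notation.} A subscript $t$ on $W,\hat r,k,\mu,G,b,Q$ denotes the value at Line~\ref{line:act} of step $t$. We write $V_t$ for the value of $V$ \emph{after} Line~\ref{line:V} of step $t$, with $V_0\equiv H$. Let $\tau(t)$ be the first step of the epoch containing $t$, so that $W_t=V_{\tau(t)-1}+H$. Define
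\[
F_t^-:=W_t-V_{t-1},\qquad F_t:=W_t-V_t,\qquad\xi_t:=\ln\frac{F_t(s_{t+1})}{P_{z_t}F_t},\qquad y_t:=(\mT V_t-V_t)^+.
\]
By construction, $0\le V_t\le V_{t-1}\le H$. Hence $W_t$, $F_t^-$ and $F_t$ take values in $[H,2H]$, and so do the means $\mu_t$ and $G_t$. Both $W_t$ and $F_t$ are $\mF_t$-measurable. Each state starts at most $1+\log_2n\le\iota$ epochs, so the number $M$ of epochs satisfies $M\le\min\{S\iota,n\}$.

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
The claim is trivial for $\rho<0$, so assume $\rho\ge0$. Consider the following inequalities, for all $z$ and all $i,j,t,m\in\{1,\dots,n\}$:
\begin{align}
\textstyle\sum_{l=i}^{j}\I[z_l=z]\,\xi_l&\le\iota,\label{eq:E1}\\
|\mu_t(z)-P_zW_t|&\le H\sqrt{\iota/(k_t(z)+1)},\label{eq:E2}\\
\textstyle\sum_{l=1}^{m}\big(P_{z_l}W_l-W_l(s_{l+1})\big)&\le H\sqrt{n\iota}.\label{eq:E3}
\end{align}
Inequalities \eqref{eq:E1} and \eqref{eq:E3} follow from parts (i) and (ii) of Lemma~\ref{lem:conc}. Inequality \eqref{eq:E2} is trivial when $k_t(z)=0$. For the other cases, apply part (ii) to each triple $(z,i,k)$ with $i,k\le n$, taking $f_l=W_l$ and letting $I_l$ mark the first $k$ visits to $z$ from step $i$ on. For $i=\tau(t)$ and $k=k_t(z)$, the sum in (ii) equals $k(\mu_t(z)-P_zW_t)$, and \eqref{eq:E2} follows from $2k\ge k+1$.

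By a union bound, \eqref{eq:E1}--\eqref{eq:E3} all hold except with probability $(3SAn^2+2n)e^{-\iota}\le\delta/T$. We assume them from now on, and the rest of the argument is deterministic. Fix $m\le n$. Sums over $t$ run from $1$ to $m$ unless marked otherwise.

\medskip\noindent\textbf{Step 1: Optimism.}
Fix $z$ and let $x_t:=\ln\big(G_t(z)/P_zF_t^-\big)$. At the first step of an epoch, $x_t=0$. If $t$ and $t+1$ lie in the same epoch, then $F_{t+1}^-=F_t\ge F_t^-$. Thus $x_{t+1}\le x_t$ when $z_t\ne z$. When $z_t=z$, Line~\ref{line:G} gives
\[
x_{t+1}=(1-\eta)\ln\frac{G_t(z)}{P_zF_t}+\eta\xi_t\le(1-\eta)x_t+\eta\xi_t .
\]
In both cases $x_{t+1}\le x_t^++\eta\,\I[z_t=z]\,\xi_t$. Iterating this from the last step $i\le t$ with $x_i\le0$, and using \eqref{eq:E1}, we get $x_t\le\eta\iota$. Therefore
\[
P_zF_t^-\ge e^{-\eta\iota}G_t(z)\ge G_t(z)-2H\eta\iota .
\]
Together with \eqref{eq:E2} and $\hat r_t\ge r$, this gives $Q_t(z)\ge r(z)-\rho+P_z(W_t-F_t^-)=r(z)-\rho+P_zV_{t-1}$ for every $z$. Since $a_t$ is greedy and $\mT$ is monotone,
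\begin{equation}\label{eq:opt}
Q_t(z_t)\ge(\mT V_{t-1})(s_t)\ge(\mT V_t)(s_t).
\end{equation}

If $V_{t-1}\ge h^*$, then \eqref{eq:opt} and \eqref{eq:bellman} give $Q_t(z_t)\ge(\mT h^*)(s_t)\ge h^*(s_t)\ge0$, and so $V_t\ge h^*$. As $V_0\ge h^*$, this applies at every step. In particular $Q_t(z_t)\ge0$, so Line~\ref{line:V} yields $V_t(s_t)\le Q_t(z_t)$. Combining this with \eqref{eq:opt},
\begin{equation}\label{eq:gap}
Q_t(z_t)-V_t(s_t)\ge y_t(s_t).
\end{equation}

\medskip\noindent\textbf{Step 2: The Residual of the Reference.}
We claim that $y_t\le y_{t-1}$. If $V_t(s)=V_{t-1}(s)$, then $y_t(s)\le y_{t-1}(s)$ because $\mT V_t\le\mT V_{t-1}$. Otherwise $s=s_t$ and $V_t(s)=Q_t(z_t)$, so $y_t(s)=0$ by \eqref{eq:gap}. This proves the claim. Since $\mT$ commutes with adding constants, it follows that
\[
\bar y_t:=(\mT W_t-W_t)^+=y_{\tau(t)-1}\ge y_t .
\]

Fix $s$, let $t_1<t_2<\cdots$ be the steps up to $m$ at which $s$ is visited, and put $t_0=0$. The interval $(\lfloor i/2\rfloor,i]$ contains a power of two, so an epoch starts after step $t_{\lfloor i/2\rfloor}$ and no later than step $t_i$. Hence $\bar y_{t_i}(s)\le y_{t_{\lfloor i/2\rfloor}}(s)$. As $i$ ranges over $1,2,\dots$, the index $\lfloor i/2\rfloor$ takes the value $0$ once and every other value at most twice. Also $y_0\le1$, because $\rho\ge0$. Summing over $i$ and $s$, we obtain
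\begin{equation}\label{eq:double}
\sum_t\bar y_t(s_t)\le S+2\sum_ty_t(s_t).
\end{equation}

\medskip\noindent\textbf{Step 3: Deficit Decomposition.}
Define the one-step deficit corrected by the reference, and the estimation error, as
\begin{align*}
c_t&:=\rho-r(z_t)+W_t(s_t)-P_{z_t}W_t,\\
e_t&:=\hat r_t(z_t)-r(z_t)+\mu_t(z_t)+b_t(z_t)-P_{z_t}W_t .
\end{align*}
We have $c_t\ge-\bar y_t(s_t)$ by the definition of $\mT$, and $e_t\ge0$ by \eqref{eq:E2}. Let $d_t:=F_t(s_t)-G_t(z_t)$. By \eqref{eq:Q} and \eqref{eq:gap},
\begin{equation}\label{eq:d}
d_t=Q_t(z_t)-V_t(s_t)+c_t-e_t\ \ge\ y_t(s_t)+c_t-e_t\ \ge\ y_t(s_t)-\bar y_t(s_t)-e_t,
\end{equation}
and the last expression is at most $0$.

Both $F_t(s_t)$ and $G_t(z_t)$ lie in $[H,2H]$. By the mean value theorem, $2H\ln(F_t(s_t)/G_t(z_t))=d_t+\theta_td_t$ for some $\theta_t\in[0,1]$. We bound $d_t$ from below by the first inequality in \eqref{eq:d}. We bound $\theta_td_t$ from below by the last expression in \eqref{eq:d}, which is valid because that expression is nonpositive. This gives the key inequality
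\[
2H\ln\frac{F_t(s_t)}{G_t(z_t)}\ \ge\ c_t+2y_t(s_t)-\bar y_t(s_t)-2e_t .
\]
When we sum over $t$, the residuals cancel by \eqref{eq:double}:
\begin{equation}\label{eq:key}
\sum_tc_t\le2H\sum_t\ln\frac{F_t(s_t)}{G_t(z_t)}+2\sum_te_t+S .
\end{equation}

\medskip\noindent\textbf{Step 4: Summing the Terms.}
We begin with the logarithms. Let steps $i,\dots,j$ form one epoch, cut off at $m$ if necessary. By Line~\ref{line:G}, $\eta\ln(F_t(s_{t+1})/G_t(z_t))$ is the change in $\sum_z\ln G(z)$ at step $t$. Since $G$ stays in $[H,2H]$,
\[
\sum_{t=i}^j\ln\frac{F_t(s_{t+1})}{G_t(z_t)}\le\frac{SA\ln2}{\eta}.
\]
Next, $F_i^-\equiv H$ and $F_{t+1}^-=F_t$ within the epoch, and $F_t$ differs from $F_t^-$ only at $s_t$. Hence
\[
\sum_{t=i}^j\ln\frac{F_t(s_t)}{F_t(s_{t+1})}
=\sum_{t=i}^j\ln\frac{F_t(s_t)}{F_t^-(s_t)}+\ln\frac{H}{F_j(s_{j+1})}
\le\sum_s\ln\frac{F_j(s)}{H}\le S\ln2 .
\]
So each epoch contributes at most $3HSA/\eta$ to the first term on the right of \eqref{eq:key}. If $\eta=S\sqrt{A/n}$, that term is at most $3HMSA/\eta\le3L_n$. Otherwise $n\le S\sqrt{An}$, and the term is trivially at most $2Hn\ln2\le3L_n$.

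We turn to the errors. By \eqref{eq:E2}, $e_t\le\hat r_t(z_t)-r(z_t)+2b_t(z_t)$. The reward terms vanish after the first visit to a pair, so they sum to at most $SA$. A pair visited $k$ times in an epoch contributes at most $2\sqrt{k}$ to $\sum_t(k_t(z_t)+1)^{-1/2}$. Applying the Cauchy--Schwarz inequality over the $MSA$ combinations of an epoch and a pair,
\[
\sum_tb_t(z_t)\le2H\sqrt{\iota MSAn}+2H\eta\iota n\le4L_n .
\]
Thus $\sum_te_t\le8L_n+SA$, and \eqref{eq:key} gives $\sum_tc_t\le19L_n+3SA$.

Finally, the definition of $c_t$ gives
\[
\sum_t\big(\rho-r(z_t)\big)=\sum_tc_t+\sum_t\big(P_{z_t}W_t-W_t(s_{t+1})\big)+\sum_t\big(W_t(s_{t+1})-W_t(s_t)\big).
\]
The second sum on the right is at most $L_n$ by \eqref{eq:E3}. The third telescopes within each epoch, so it is at most $MH\le H\sqrt{S\iota n}\le L_n$. The total is at most $21L_n+3SA=B_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:outer}

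\begin{proof}
Condition on the history before a trial, which determines $\rho$, $n$ and the initial state. The trial is an initial segment of the run considered in Lemma~\ref{lem:trial}. So if $\rho\le\rho^*$, it fails with conditional probability at most $\delta/T$. There are fewer than $T$ trials. Hence, with probability at least $1-\delta$, every failed trial has $\rho>\rho^*$, and then $u\ge\rho^*$ throughout.

Let $\Phi$ be the sum of $u-r(z_t)$ over \emph{all} steps played so far, computed with the \emph{current} value of $u$. On the above event, $\mathrm{R}(T)$ is at most the final value of $\Phi$. Before the first trial, $\Phi\le1$. Consider a trial that starts after $n$ steps, and let $\Delta$ be its deficit when it stops.
\begin{itemize}
\item Suppose the trial fails. Each step adds at most $1$ to the deficit, so $\Delta\le B_n+1$. Replacing $u$ by $\rho$ lowers the contribution of the first $n$ steps by $n(u-\rho)=B_n+1$, and the new steps contribute $\Delta$. So $\Phi$ does not increase.
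\item Suppose the trial does not fail. Then $\Delta\le B_n$ and $u$ is unchanged. The trial has at most $n$ steps, so $\Phi$ increases by at most $n(u-\rho)+\Delta\le2B_n+1$.
\end{itemize}
A trial of the second kind either doubles the number of steps played or is the last trial. There are therefore at most $1+\log_2T\le\iota$ such trials, and their values of $\sqrt{n}$ sum to at most $\sqrt{T}/(1-2^{-1/2})\le3.42\sqrt{T}$. By \eqref{eq:params},
\[
\mathrm{R}(T)\le1+42\cdot3.42\,HS\sqrt{AT}\,\iota+(6SA+1)\iota\le\big(144\,HS\sqrt{AT}+8SA\big)\iota .\qedhere
\]
\end{proof}

\end{document}
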